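\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\dr}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Stochastic Proximal Langevin Algorithm:\\ A Short Proof Without Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Salim, Kovalev and Richt\'arik on the Stochastic Proximal Langevin Algorithm (SPLA), a one-step inequality in KL divergence and Wasserstein distance. The proof uses neither Wasserstein gradient flows nor Moreau--Yosida regularization. The proximal steps are handled by one telescoping sum, and the Gaussian step by Plancherel's theorem and the maximum modulus principle. The resulting constant is at most the original one, with no independence required among the nonsmooth terms. The original proof implicitly takes the noise of the smooth term to be independent of that of the nonsmooth terms. Our proof also covers dependent noises, for which we show that the stated constants must be modified.
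\end{abstract}

\section{Introduction}

Posterior distributions in Bayesian learning often combine a smooth likelihood with several nonsmooth penalties. This leads to the problem
\begin{equation}
\label{eq:general}
\text{sample from}\quad \mu^\star(x)\propto \exp(-U(x)),\qquad U\eqdef F+\sum_{i=1}^n G_i,
\end{equation}
with $F,G_1,\dots,G_n:\R^d\to\R$ convex, $F$ smooth and $\int e^{-U}<\infty$. Salim, Kovalev and Richt\'arik~\cite{skr} introduced SPLA for this task. An iteration consists of a stochastic gradient step, a Gaussian perturbation and $n$ stochastic proximal steps. All their convergence rates come from a single recursion, \cite[Theorem~1]{skr}.

Their proof, which builds on~\cite{dmm,ssb}, has two difficult parts. The Gaussian step relies on the theory of gradient flows in the space of measures~\cite{ags}. The proximal steps go through Moreau envelopes, Yosida approximations and a case distinction on the structure of the noise. In this paper we replace each part by a direct argument of a few lines.

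\section{Contributions}

Table~\ref{tab} compares the two proofs. The only result from optimal transport that we use is Kantorovich duality.

\begin{table}[ht]
\centering
\caption{Ingredients and constants. The last two rows assume condition~\eqref{eq:I} of Section~\ref{sec:ass}.}
\label{tab}
\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{3.3cm}|p{5.4cm}|p{4.8cm}|}
\hline
 & Proof in~\cite{skr} & This paper\\
\hline
Gaussian step & heat flow as a Wasserstein gradient flow, entropy dissipation (both cited) & one integral inequality (Lemma~\ref{lem:kernel}), then Jensen's inequality\\
\hline
Proximal steps & Moreau--Yosida calculus, three lemmas, two cases & one telescoping sum (Lemma~\ref{lem:prox})\\
\hline
$C$, independent $g_i$ & $n\sum_i L_{G_i}^2$ & $(\sum_i L_{G_i})^2$\\
\hline
$C$, arbitrary $g_i$ & recursively defined, factorial growth in $n$ & $(\sum_i L_{G_i})^2$\\
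\hline
\end{tabular}
\end{table}

$\diamond$ {\bf One inequality for the proximal steps.} We compare all $n$ steps with one reference point $u$. The inequality for a single step is used twice: first to bound the distance from the iterates to $u$, and then to telescope. Only subgradients at $u$ enter the bound, so the dependence of the intermediate iterates on the noise plays no role.

{\em Remarks:} The telescoping follows the analysis of incremental methods by Nedi\'c and Bertsekas~\cite{nb}; see~\cite[Proposition~3.1]{bertsekas} for proximal steps. Those results assume bounds on the subgradients along the iterates, which the hypotheses of~\cite{skr} do not directly provide.

$\diamond$ {\bf A fixed-time argument for the Gaussian step.} We bound one double integral, whose kernel becomes the Fourier kernel when the step size is imaginary. No curve of measures is differentiated and no transport map is used, so no regularization is needed.

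{\em Remarks:} This integral, and the idea of deducing an entropy inequality from it, appear in Adams, Dirr, Peletier and Zimmer~\cite[(31)--(32)]{adpz}. They bound it in the small-time limit for nearly uniform densities on an interval. Their entropy inequality was later extended to $\R^d$ by dynamical methods; see~\cite{emr}. Lemma~\ref{lem:kernel} is a heat kernel estimate of Davies--Gaffney type, and the use of the maximum principle in complex time for such estimates is taken from Coulhon and Sikora~\cite{cs}, who trace it to Davies. The recentering of the Gaussian in Appendix~\ref{app:main} is the one behind Wang's log-Harnack inequality; see~\cite{bgl}. To our knowledge, these ideas have not been combined for the present purpose. For smooth strongly convex potentials, Dalalyan and Karagulyan~\cite{dk} recently avoided gradient flows by a coupling argument. It gives Wasserstein bounds but not the KL term~\cite[Remark~1]{dk}.

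$\diamond$ {\bf Dependent noises.} SPLA uses the same sample $\xi^k$ in its gradient and proximal steps. The input $y_0^k$ of the proximal steps may therefore be correlated with the functions $g_i(\cdot,\xi^k)$. The last lemma of~\cite[Appendix~A]{skr} treats them as independent when it replaces $\bE\, g_i(y_0^k,\xi^k)$ by $\bE\, G_i(y_0^k)$. Under this independence we recover every assertion of~\cite[Theorem~1]{skr}. Without it, a different choice of $u$ gives the same recursion with a larger constant, and Section~\ref{sec:example} shows that an increase is unavoidable.

\section{Technical Preliminaries}

\subsection{Subgradients and proximity operator}

For a convex function $g:\R^d\to\R$, we write $\nabla^0 g(x)$ for its subgradient of least norm at $x$. The point $\prox_g(x)$ minimizes $g+\frac12\|\cdot-x\|^2$. Equivalently, $x-\prox_g(x)$ is a subgradient of $g$ at $\prox_g(x)$.

\subsection{Assumptions on $F$ and $G_i$}
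\label{sec:ass}

Let $\xi$ be a random variable with values in a measurable space $\Xi$, and let $f,g_1,\dots,g_n:\R^d\times\Xi\to\R$ be measurable in their second argument. The five assumptions of~\cite{skr} are as follows, for all $x\in\R^d$, $s\in\Xi$ and $1\le i\le n$.

\begin{assumption}[Integrability]\label{as:int}
$f(x,\xi)$ and $g_i(x,\xi)$ are integrable, with means $F(x)$ and $G_i(x)$.
\end{assumption}

\begin{assumption}[Convexity]
$f(\cdot,s)$ and $g_i(\cdot,s)$ are convex, and $f(\cdot,s)$ is differentiable.
\end{assumption}

\begin{assumption}[Regularity of $F$]
For some $L,\alpha\ge0$, $\nabla F$ is $L$-Lipschitz and $F$ is $\alpha$-strongly convex.
\end{assumption}

\begin{assumption}[Gradient noise]
$\bE\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_F^2$.\footnote{In~\cite{skr} this variance is written $\mathbb V_\xi(\|\nabla f(x,\xi)\|)$, but the proof there uses it in the form given here. The variance of the norm would not suffice. With $d=n=1$, $g_1(x,s)=|x|$, $f(x,s)=Msx$ and $\xi$ a uniform sign, it is zero, while the distance from the law of the first iterate to $\mu^\star$ tends to infinity with $M$.}
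\end{assumption}

\begin{assumption}[Subgradient moments]\label{as:lip}
$\bE\|\nabla^0 g_i(x,\xi)\|^2\le L_{G_i}^2$.
\end{assumption}

The vector $\bE\nabla f(x,\xi)$ is a subgradient of $F$ at $x$, so it equals $\nabla F(x)$. We set
\[
g\eqdef\sum_{i=1}^n g_i,\qquad G\eqdef\sum_{i=1}^n G_i,\qquad L_G\eqdef\sum_{i=1}^n L_{G_i},\qquad \ell(x,s)\eqdef\sum_{i=1}^n\|\nabla^0 g_i(x,s)\|.
\]
By Minkowski's inequality, $\bE\,\ell(x,\xi)^2\le L_G^2$ for every $x$. The independence condition implicit in~\cite{skr} is
\begin{equation}
\label{eq:I}\tag{I}
\text{the random function } f(\cdot,\xi)\text{ is independent of }\big(g_1(\cdot,\xi),\dots,g_n(\cdot,\xi)\big).
\end{equation}
It holds if the gradient uses its own sample, or if $f$ is deterministic, as in the experiments of~\cite{skr}. We assume it only where we say so.

\subsection{KL divergence and Wasserstein distance}

The law of a random variable $x$ is denoted $\mu_x$. If $y$ has density $p$, then $\KL(\mu_y\,|\,\mu^\star)=\bE\log(p(y)/\mu^\star(y))$. Since $U+\log\mu^\star$ is constant, for $a\sim\mu^\star$ we have
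\begin{equation}
\label{eq:KL}
\KL(\mu_y\,|\,\mu^\star)=\bE\Big[U(y)-U(a)+\log\frac{p(y)}{\mu^\star(a)}\Big].
\end{equation}
Let $\cP_2(\R^d)$ be the set of laws with finite second moment. For $\mu,\nu\in\cP_2(\R^d)$, $W^2(\mu,\nu)$ is the infimum of $\bE\|x-a\|^2$ over couplings of $x\sim\mu$ and $a\sim\nu$. Call a pair of Borel functions $\phi,\psi:\R^d\to\R$ {\em admissible} if $\phi(b)+\psi(c)\le\|b-c\|^2$ for all $b,c$. Kantorovich duality~\cite[Theorem~5.10]{villani} states that
\begin{equation}
\label{eq:dual}
W^2(\mu,\nu)=\sup\Big\{\int\phi\dr\mu+\int\psi\dr\nu\;:\;(\phi,\psi)\text{ admissible, bounded and continuous}\Big\}.
\end{equation}

\section{The Algorithm and its One-Step Inequality}

\subsection{The algorithm}

Fix $\gamma>0$ and $x^0$ with $\mu_{x^0}\in\cP_2(\R^d)$. SPLA iterates
\begin{align*}
z^k&=x^k-\gamma\nabla f(x^k,\xi^k), & y_0^k&=z^k+\sqrt{2\gamma}\,w^k,\\
y_i^k&=\prox_{\gamma g_i(\cdot,\xi^k)}(y_{i-1}^k)\quad(1\le i\le n), & x^{k+1}&=y_n^k.
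\end{align*}
Here the $\xi^k$ are copies of $\xi$, the $w^k$ are standard Gaussian vectors, and all these variables and $x^0$ are independent.

\subsection{Main theorem}

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{as:int}--\ref{as:lip}, if $\gamma L\le1$, then for every $k\ge0$,
\begin{equation}
\label{eq:main}
2\gamma\KL(\mu_{y_0^k}\,|\,\mu^\star)\le(1-\gamma\alpha)W^2(\mu_{x^k},\mu^\star)-W^2(\mu_{x^{k+1}},\mu^\star)+\gamma^2(2\sigma_F^2+2Ld+C),
\end{equation}
where one can take
\begin{enumerate}[(a)]
\item $C=L_G^2$, if~\eqref{eq:I} holds;
\item $C=L_G^2+2\sqrt2\,\sigma_FL_G$, with no independence condition;
\item $C=\big(1+\frac{2}{1-\gamma L}\big)L_G^2$, with no independence condition, if $\gamma L<1$.
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{skr} asserts~\eqref{eq:main} for some $C\ge0$, which is contained in~(b). It is accompanied by three descriptions of $C$: an integer combination of the $L_{G_i}^2$ in general, $2(L_{G_1}^2+L_{G_2}^2)$ if $n=2$, and $n\sum_iL_{G_i}^2$ if $g_2,\dots,g_n$ have independent noises. Since $L_G^2\le n\sum_iL_{G_i}^2$, part~(a) gives all three under~\eqref{eq:I}. Without~\eqref{eq:I} they can fail (Section~\ref{sec:example}), although~(c) still gives the integer combination $5n\sum_iL_{G_i}^2$ when $\gamma L\le1/2$.

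The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. It goes through one iteration backwards. We start from an admissible pair for $W^2(\mu_{x^{k+1}},\mu^\star)$. Lemma~\ref{lem:prox} carries it back through the proximal steps, which produces the $G$ term of~\eqref{eq:KL}. Lemma~\ref{lem:kernel} handles the Gaussian step and produces the logarithmic term. Lemma~\ref{lem:grad} handles the gradient step and produces the $F$ term.

\subsection{Link with the heat flow}

Let $\cH(\mu)=\int\mu\log\mu$. The proof in~\cite{skr} rests on the inequality
\begin{equation}
\label{eq:evi}
2\gamma\big[\cH(\mu_{y_0^k})-\cH(\mu^\star)\big]\le W^2(\mu_{z^k},\mu^\star)-W^2(\mu_{y_0^k},\mu^\star).
\end{equation}
This is~\cite[Lemma~5]{dmm}, obtained by integrating the evolution variational inequality of the heat flow~\cite{ags}. Other proofs, designed for curved spaces, differentiate along curves of measures~\cite{ds,ags15}. We do not use~\eqref{eq:evi}. It is a by-product of Step~3 of Appendix~\ref{app:main}, applied to a nonrandom admissible pair and an arbitrary coupling of $\mu_{z^k}$ and $\mu^\star$.

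\subsection{Convergence rates}

Rates follow from~\eqref{eq:main} as in~\cite{skr}, now with the constants above.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $K=2\sigma_F^2+2Ld+C$ and $\bar\mu_k=\frac1{k+1}\sum_{j=0}^k\mu_{y_0^j}$. Then
\[
\KL(\bar\mu_k\,|\,\mu^\star)\le\frac{W^2(\mu_{x^0},\mu^\star)}{2\gamma(k+1)}+\frac{\gamma K}{2}.
\]
If $\alpha>0$, then also $W^2(\mu_{x^k},\mu^\star)\le(1-\gamma\alpha)^kW^2(\mu_{x^0},\mu^\star)+\gamma K/\alpha$.
\end{corollary}

\begin{proof}
Note that $0\le\gamma\alpha\le\gamma L\le1$. For the first bound, sum~\eqref{eq:main} over the iterations and use the convexity of $\KL$. For the second, use $\KL\ge0$ and iterate.
\end{proof}

\section{An Exactly Solvable Example}
\label{sec:example}

This example concerns only the value of $C$ and is not used in the proof. Take $d=1$, $\xi\sim N(0,1)$, $x^0=0$, a fixed $\gamma\in(0,1]$, and
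\[
f(x,s)=\tfrac12x^2+\sigma sx,\qquad g_1(x,s)=\lambda sx,\qquad g_2=\dots=g_n=0,
\]
with $\sigma,\lambda\ge0$. Then $\mu^\star=N(0,1)$, $L=\alpha=1$, $\sigma_F=\sigma$ and $L_G=L_{G_1}=\lambda$. The variables $y_0^0$ and $x^1$ are centered Gaussians with variances $v_0=\gamma^2\sigma^2+2\gamma$ and $v_1=\gamma^2(\sigma+\lambda)^2+2\gamma$. Therefore
\[
2\KL(\mu_{y_0^0}\,|\,\mu^\star)=v_0-1-\log v_0,\qquad W^2(\mu_{x^0},\mu^\star)=1,\qquad W^2(\mu_{x^1},\mu^\star)=(\sqrt{v_1}-1)^2,
\]
and~\eqref{eq:main} for $k=0$ is equivalent to
\[
C\ge\lambda^2+2\sigma\lambda-(1-\gamma)\sigma^2-\gamma^{-2}\big(2\sqrt{v_1}+\gamma\log v_0-2\gamma\big).
\]
\begin{itemize}
\item If $\sigma=0$ and $\lambda\to\infty$, then~\eqref{eq:I} holds and $C\ge(1-o(1))L_G^2$. The factor $1$ in part~(a) is thus optimal.
\item If $\sigma=\lambda\to\infty$, then $C\ge(2+\gamma-o(1))\lambda^2$. So without~\eqref{eq:I}, the value $n\sum_iL_{G_i}^2$ fails for $n=1$ and $n=2$, however small $\gamma$ is.
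\item If $\gamma=1$, $\lambda=2$ and $\sigma\to\infty$, then $C\ge(2-o(1))\sigma$. So without~\eqref{eq:I}, no constant depending only on $n$ and the $L_{G_i}$ works at $\gamma=1/L$.
\end{itemize}

\appendix
\part*{Appendix}

\section{Three Lemmas for the Main Theorem}
\label{app:lemmas}

There is one lemma for each kind of step. The first is the usual computation for stochastic gradient descent; compare~\cite[Lemmas~3 and~4]{dmm}.

\begin{lemma}[Gradient step]
\label{lem:grad}
Let $\gamma L\le1$ and $x,a\in\R^d$. Set $z=x-\gamma\nabla f(x,\xi)$ and $y=z+\sqrt{2\gamma}\,w$, with $w$ standard Gaussian and independent of $\xi$. Then
\[
\bE\|z-a\|^2+2\gamma\,\bE[F(y)-F(a)]\le(1-\gamma\alpha)\|x-a\|^2+\gamma^2\big((1+\gamma L)\sigma_F^2+2Ld\big).
\]
\end{lemma}

\begin{proof}
Let $m=\bE\|\nabla f(x,\xi)\|^2\le\|\nabla F(x)\|^2+\sigma_F^2$. Strong convexity and smoothness give, respectively,
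\begin{align*}
\bE\|z-a\|^2&=\|x-a\|^2+2\gamma\ps{\nabla F(x),a-x}+\gamma^2m\\
&\le(1-\gamma\alpha)\|x-a\|^2+2\gamma(F(a)-F(x))+\gamma^2m,\\
\bE F(y)&\le F(x)-\gamma\|\nabla F(x)\|^2+\tfrac L2(\gamma^2m+2\gamma d).
\end{align*}
Add $2\gamma$ times the second bound to the first, and use $(1+\gamma L)m-2\|\nabla F(x)\|^2\le(1+\gamma L)\sigma_F^2$.
\end{proof}

\begin{lemma}[Gaussian step]
\label{lem:kernel}
Let $(\phi,\psi)$ be admissible and $D(b,c)=\|b-c\|^2-\phi(b)-\psi(c)$. For all probability densities $p,q$ on $\R^d$,
\[
\iint\sqrt{p(b)q(c)}\;e^{-D(b,c)/(4\gamma)}\dr b\dr c\le(4\pi\gamma)^{d/2}.
\]
\end{lemma}

\begin{proof}
Fix a ball $B\subset\R^d$ and set
\[
J(\zeta)=\iint_{B\times B}\sqrt{p(b)q(c)}\;e^{-\zeta D(b,c)}\dr b\dr c,\qquad \operatorname{Re}\zeta\ge0.
\]
Since $D\ge0$ and $\sqrt p,\sqrt q$ are integrable on $B$, the function $J$ is bounded and continuous on this half-plane, and holomorphic in its interior. For real $t\neq0$,
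\[
e^{-\ii tD(b,c)}=e^{\ii t(\phi(b)-\|b\|^2)}\;e^{2\ii t\ps{b,c}}\;e^{\ii t(\psi(c)-\|c\|^2)}.
\]
The outer factors have modulus one. By Plancherel's theorem, the operator with kernel $e^{2\ii t\ps{b,c}}$ has norm $(\pi/|t|)^{d/2}$ on $L^2(\R^d)$. As $\sqrt p$ and $\sqrt q$ have norm at most one in $L^2(B)$, we get $|J(\ii t)|\le(\pi/|t|)^{d/2}$.

For $\varepsilon>0$, the function $\zeta^dJ(\zeta)^2/(1+\varepsilon\zeta)^{d+1}$ therefore has modulus at most $\pi^d$ on the imaginary axis, and it tends to zero at infinity. The maximum modulus principle on large half-discs extends this bound to the half-plane. Taking $\zeta=1/(4\gamma)$ and $\varepsilon\to0$ gives $J(1/(4\gamma))\le(4\pi\gamma)^{d/2}$. Finally, let $B$ increase to $\R^d$.
\end{proof}

\begin{lemma}[Proximal steps]
\label{lem:prox}
Let $g_1,\dots,g_n:\R^d\to\R$ be convex, $y_0\in\R^d$ and $y_i=\prox_{\gamma g_i}(y_{i-1})$. For all $a,u\in\R^d$, with $\ell=\sum_i\|\nabla^0g_i(u)\|$,
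\[
\|y_n-a\|^2+2\gamma\sum_{i=1}^n\big(g_i(u)-g_i(a)\big)\le\|y_0-a\|^2+2\gamma\ell\|y_0-u\|+\gamma^2\ell^2.
\]
\end{lemma}

\begin{proof}
The vectors $v_i\eqdef\gamma\nabla^0g_i(u)$ and $y_{i-1}-y_i$ are subgradients of $\gamma g_i$ at $u$ and at $y_i$. Hence $\gamma(g_i(u)-g_i(a))\le\ps{v_i,u-y_i}+\ps{y_{i-1}-y_i,y_i-a}$, and so
\begin{align}
\|y_i-a\|^2-\|y_{i-1}-a\|^2+2\gamma\big(g_i(u)-g_i(a)\big)
&\le2\ps{v_i,u-y_i}-\|y_{i-1}-y_i\|^2\notag\\
&\le2\|v_i\|\,\|y_{i-1}-u\|+\|v_i\|^2,\label{eq:onestep}
\end{align}
where the last line uses $2\ps{v_i,y_{i-1}-y_i}\le\|v_i\|^2+\|y_{i-1}-y_i\|^2$. With $a=u$, this reads $\|y_i-u\|\le\|y_{i-1}-u\|+\|v_i\|$. Thus
\[
\|y_i-u\|\le r_i\eqdef\|y_0-u\|+\|v_1\|+\dots+\|v_i\|.
\]
For any $a$, the right side of~\eqref{eq:onestep} is then at most $r_i^2-r_{i-1}^2$. Sum over $i$ and use $r_n=r_0+\gamma\ell$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
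\label{app:main}

Write $x,z,y,x^+,\xi,w$ for $x^k,z^k,y_0^k,x^{k+1},\xi^k,w^k$, and let $p$ be the density of $y$. Then $x^+=T_\xi(y)$, where $T_s\eqdef\prox_{\gamma g_n(\cdot,s)}\circ\dots\circ\prox_{\gamma g_1(\cdot,s)}$. The claim involves only laws. We may therefore take an arbitrary coupling $(x,a)$ of $\mu_{x^k}$ and $\mu^\star$, and a copy $\xi'$ of $\xi$, with $(x,a)$, $\xi$, $\xi'$ and $w$ independent. All expectations below are finite, as we check at the end.

\paragraph{Step 1: the reference point.} Under~\eqref{eq:I}, set $u=y$ and $\delta=0$. For parts~(b) and~(c), set $u=x-\gamma\nabla f(x,\xi')+\sqrt{2\gamma}\,w$ and $\delta=\sqrt2\,\sigma_F$. In both cases $u$ has the law of $y$, it is independent of the family of functions $g_i(\cdot,\xi)$, and $\bE\|y-u\|^2\le\gamma^2\delta^2$. In particular,
\begin{equation}
\label{eq:u}
\bE[g(u,\xi)-g(a,\xi)]=\bE[G(y)-G(a)],\qquad \bE\,\ell(u,\xi)^2\le L_G^2.
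\end{equation}

\paragraph{Step 2: the proximal steps.} Fix a bounded continuous admissible pair $(\phi,\psi)$. For $s\in\Xi$, define
\[
\psi_s(c)=\psi(c)-2\gamma g(c,s),\qquad \phi_s(b)=\inf_{c\in\R^d}\big\{\|b-c\|^2-\psi_s(c)\big\}.
\]
The infimum can be restricted to rational $c$, so $\phi_s(b)$ is jointly measurable. Lemma~\ref{lem:prox} and the inequality $\|T_s(b)-c\|^2-\psi(c)\ge\phi(T_s(b))$ give, for every $b$ and every value of $u$,
\begin{equation}
\label{eq:lower}
\phi_s(b)\ge\phi(T_s(b))+2\gamma g(u,s)-2\gamma\ell(u,s)\|b-u\|-\gamma^2\ell(u,s)^2.
\end{equation}
In particular $\phi_s$ is finite, and $(\phi_s,\psi_s)$ is admissible by construction. Take $b=y$ and $s=\xi$ in~\eqref{eq:lower}. By~\eqref{eq:u} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:G}
\bE[\phi(x^+)+\psi(a)]+2\gamma\,\bE[G(y)-G(a)]\le\bE[\phi_\xi(y)+\psi_\xi(a)]+\gamma^2(2\delta L_G+L_G^2).
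\end{equation}

\paragraph{Step 3: the Gaussian step.} Let $D_s(b,c)=\|b-c\|^2-\phi_s(b)-\psi_s(c)$ and
\[
R=\sqrt{\frac{p(y)}{\mu^\star(a)}}\;\exp\Big(\frac{\|y-z\|^2-D_\xi(y,a)}{4\gamma}\Big).
\]
Given $(x,a,\xi)$, the density of $y$ is $b\mapsto(4\pi\gamma)^{-d/2}e^{-\|b-z\|^2/(4\gamma)}$, so $z$ cancels when we integrate $R$ over $y$. Since $a\sim\mu^\star$ is independent of $\xi$, Lemma~\ref{lem:kernel} yields
\[
\bE R=(4\pi\gamma)^{-d/2}\;\bE\iint\sqrt{p(b)\mu^\star(c)}\;e^{-D_\xi(b,c)/(4\gamma)}\dr b\dr c\le1.
\]
By Jensen's inequality, $4\gamma\,\bE\log R\le0$. As $\bE\|y-a\|^2=\bE\|y-z\|^2+\bE\|z-a\|^2$, this reads
\begin{equation}
\label{eq:H}
\bE[\phi_\xi(y)+\psi_\xi(a)]+2\gamma\,\bE\log\frac{p(y)}{\mu^\star(a)}\le\bE\|z-a\|^2.
\end{equation}

\paragraph{Step 4: summation.} Add~\eqref{eq:G}, \eqref{eq:H} and Lemma~\ref{lem:grad} averaged over $(x,a)$. By~\eqref{eq:KL},
\begin{multline*}
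\bE[\phi(x^+)+\psi(a)]+2\gamma\KL(\mu_y\,|\,\mu^\star)\\
\le(1-\gamma\alpha)\,\bE\|x-a\|^2+\gamma^2\big((1+\gamma L)\sigma_F^2+2Ld+2\delta L_G+L_G^2\big).
\end{multline*}
Take the supremum over $(\phi,\psi)$ using~\eqref{eq:dual}, and the infimum over couplings $(x,a)$. Since $\gamma\alpha\le\gamma L\le1$, this proves~(a) and~(b). For~(c), use
\[
2\sqrt2\,\sigma_FL_G\le(1-\gamma L)\sigma_F^2+\frac{2L_G^2}{1-\gamma L}.
\]

\paragraph{Finiteness of the expectations.} The convex set $\{U\le U(0)+1\}$ has nonempty interior and finite volume, so it is bounded. By convexity $U$ then grows at least linearly, and $a$ is square integrable. By induction on $k$, so is $x$, and hence so are $z$, $y$ and $u$. The induction continues because $\|x^+-u\|\le\|y-u\|+\gamma\ell(u,\xi)$, by Lemma~\ref{lem:prox} with $a=u$.

Next, convexity and Jensen's inequality give
\[
|g(b,s)-g(0,s)|\le\big(\ell(b,s)+\ell(0,s)\big)\|b\|,\qquad
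-\frac{\bE\|b-z\|^2}{4\gamma}\le\log\big((4\pi\gamma)^{d/2}p(b)\big)\le0.
\]
Together with the smoothness of $F$, these show that $\bE|g(b,\xi)|$, $|F(b)|$, $|\log\mu^\star(b)|$ and $|\log p(b)|$ are all $O(1+\|b\|^2)$. Finally, $\phi_\xi(y)$ lies between the integrable lower bound~\eqref{eq:lower} and the integrable variable $\|y\|^2-\psi_\xi(0)$. \qed

\end{document}
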